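# Negative values in unbiased asymptotic variance estimation from black-box couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unbiased estimator of the asymptotic variance that Douc, Jacob, Lee and Vats build from coupled Markov chains can be negative. We ask whether this can be prevented when the coupled kernel can be simulated but is otherwise unknown. On the unit interval, no unbiased estimator that is, like theirs, a quadratic form in the test function with integrable coefficients is always nonnegative. This holds even for reversible chains arbitrarily close to independent sampling, with couplings that meet at each step with any prescribed probability below one. For such chains on $K$ states, consider the asymptotic covariance matrix of the occupation frequencies. Among positive semidefinite unbiased estimators, the smallest product of expected cost and second moment of the trace norm has order $\log K$, whereas it is bounded for signed estimators. Three exact draws from the stationary distribution remove the obstruction: under moment conditions on the meeting time and the test function, we construct an unbiased estimator that is a single square. Exact draws without a coupling do not suffice.

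## 1 Introduction

### 1.1 Asymptotic variances and their sign

Let $P$ be a Markov kernel on $\mathbb X$ with invariant distribution $\pi$. For a test function $h$, write $h_0=h-\pi(h)$ and $g=\sum_{t\ge0}P^th_0$. When this series converges in $L^2(\pi)$, it solves the Poisson equation $g-Pg=h_0$, and the ergodic averages of $h$ have asymptotic variance
$$v(P,h)=\mathbb E_\pi\big[\{g(X_1)-Pg(X_0)\}^2\big].\tag{1.1}$$
For vector-valued $h$ the square is an outer product, and $v(P,h)$ is a positive semidefinite matrix.

Douc, Jacob, Lee and Vats (2022), henceforth DJLV, estimate $v(P,h)$ without bias. Their estimator, UPAVE, combines coupled estimators of $g$ with the signed approximations of $\pi$ of Glynn and Rhee (2014) and Jacob et al. (2020). It does not inherit the sign of (1.1), and one of their experiments returns many negative values (DJLV, Appendix G). A negative estimate cannot be turned into a standard error, and truncating it at zero brings back a bias.

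A conflict between sign and bias is familiar for spectral variance estimators, where lag windows of order above two lose positivity (Andrews, 1991; Politis, 2011). This article studies whether couplings resolve that conflict.

### 1.2 Couplings and black-box algorithms

Let $\bar P$ be a Markovian coupling of $P$ with itself under which two chains stay together once they meet. Write $\tau=\inf\{t\ge0:X_t=Y_t\}$. The standing assumption of DJLV is the following.

**Assumption 1.** $P$ is $\pi$-irreducible and $\mathbb E_{\pi\otimes\pi}[\tau^\kappa]<\infty$ for some $\kappa>1$.

For chains started at $(x,y)$, set $G_y(x)=\sum_{t<\tau}\{h(X_t)-h(Y_t)\}$. We use Theorems B.4 and B.14 of DJLV. Under Assumption 1, if $h\in L^m(\pi)$, $q\ge1$ and $1/q>1/m+1/\kappa$, then $g$ solves the Poisson equation $\pi$-almost everywhere, and
$$g\in L^q(\pi),\qquad \mathbb E_{\pi\otimes\pi}\big[|G_{Y_0}(X_0)|^q\big]<\infty.\tag{1.2}$$

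**Definition 2.** An *instance* is a pair $(P,\bar P)$. A *black-box algorithm* is a randomized procedure that makes an almost surely finite number $N$ of calls and then returns an output. In each call it chooses any pair $(x,y)$, based on what it has seen, and receives a draw from $\bar P(x,y;\cdot)$.

A call with $x=y$ is a step of $P$. The algorithm may restart, branch and compare states at will. It cannot evaluate densities, or draw one coordinate of a coupled move given the other. UPAVE uses neither of these operations.

### 1.3 Contributions

Section 2 contains the lower bounds. Theorem 5 shows that integrable, unbiased quadratic estimators of $v(P,h)$ must take negative values on a class of very rapidly mixing chains with known constants. It also shows that unbiased approximations of $\pi$ must have negative weights there. Theorem 6 covers arbitrary black-box estimators of the occupation covariance on $K$ states, and finds the optimal trade-off between negativity and inefficiency up to constants.

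Section 3 identifies a resource that suffices. Given three exact draws from $\pi$, and Assumption 1 with $\kappa\ge4$, Theorem 9 constructs a random variable $B$, linear in $h$, with $\mathbb E[B^2]=8v(P,h)$. The moment conditions on $h$ are those of UPAVE. Proposition 10 shows that the coupling cannot be dropped. The proofs are in Appendix A.

## 2 Lower bounds

### 2.1 A class of easy instances

Fix $\theta,\delta\in(0,1)$. The results are strongest when $\theta$ is near one and $\delta$ is near zero.

**Definition 3.** The class $\mathcal C_K$ consists of the instances on $\{1,\dots,K\}$ such that

1. $P$ is reversible, and its density with respect to the uniform distribution lies in $[1-\delta,1+\delta]$;
2. from every pair of states, the chains meet in one step with probability at least $\theta$.

The class $\mathcal C_\infty$ is defined in the same way on $[0,1)$. In the *reference instance*, $P(x,\cdot)$ is uniform. Two distinct states move to a common uniform state with probability $\theta$, and to independent uniform states otherwise. We write $\mathbb P^\circ$ and $\mathbb E^\circ$ for this instance.

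On these classes, Assumption 1 holds for every $\kappa$, and the uniform initial distribution $\pi_0$ satisfies $\mathrm d\pi_0/\mathrm d\pi\le1/(1-\delta)$. Algorithms may depend on $\theta$, $\delta$ and $K$.

### 2.2 Quadratic estimators

**Definition 4.** A *quadratic estimator* is a black-box algorithm that returns finitely many states $Z_i$ and real coefficients $q_{ij}$, chosen without reference to $h$. Its estimate is $\hat v(h)=\sum_{i,j}q_{ij}h(Z_i)h(Z_j)$. It is *integrable* if $\mathbb E^\circ\sum_{i,j}|q_{ij}|<\infty$.

UPAVE with its default selection probabilities is quadratic. For fixed tuning parameters, its cost and $\sum|q_{ij}|$ are bounded by polynomials in finitely many meeting times. Both therefore have moments of all orders, uniformly over the classes of Definition 3.

**Theorem 5.**

1. *Let an integrable quadratic estimator be unbiased for $v(P,\mathbf 1_A)$, for every interval $A$ and every instance in $\mathcal C_\infty$. Then for some instance and some interval, $\hat v(\mathbf 1_A)<0$ with positive probability.*
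2. *No black-box algorithm returns a nonnegative random measure $\hat\pi$ such that $\mathbb E[\hat\pi(A)]=\pi(A)$ for every interval $A$ and every instance in $\mathcal C_\infty$.*

Neither part assumes a finite variance or a finite expected cost. Part 2 rules out, in particular, perfect sampling in the model of Definition 2.

Atchadé and Jacob (2024, Section 2.4) suggest that negative weights in unbiased MCMC may have no general remedy. They point to Jacob and Thiery (2015), whose impossibility result concerns algorithms that receive only a stream of unbounded unbiased estimates. Part 2 allows the coupled simulation itself to be redesigned. It also differs from the impossibility of stationarity detection in Asmussen et al. (1992), where no bound on the mixing time is given.

### 2.3 The price of positivity on $K$ states

On $\{1,\dots,K\}$, let $h(x)$ be the $x$th basis vector of $\mathbb R^K$. Then $V=v(P,h)$ is the asymptotic covariance of the occupation frequencies, and its trace is $1+O(1/K)$ on $\mathcal C_K$. For a symmetric matrix $\hat V$, write $\hat V=\hat V_+-\hat V_-$ for the decomposition into positive and negative parts, and $\|\hat V\|_*=\operatorname{tr}\hat V_++\operatorname{tr}\hat V_-$.

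For $\varepsilon\ge0$, consider all black-box algorithms with symmetric output satisfying
$$\mathbb E[\hat V]=V\quad\text{and}\quad\mathbb E[\operatorname{tr}\hat V_-]\le\varepsilon\qquad\text{on }\mathcal C_K.$$
The case $\varepsilon=0$ asks that $\hat V$ be positive semidefinite. Define the optimal inefficiency over these algorithms by
$$I(K,\varepsilon)=\inf\ \sup_{\mathcal C_K}\ \mathbb E[N]\,\mathbb E\big[\|\hat V\|_*^2\big].$$
Without the constraint on $\hat V_-$, multivariate UPAVE keeps this product bounded in $K$.

**Theorem 6.** *There are constants $c,C,M_0>0$, depending only on $\theta$ and $\delta$, such that whenever $M=\min(K,1/\varepsilon)\ge M_0$,*
$$c\log M\le I(K,\varepsilon)\le C\log M.$$
*In particular, $I(K,0)$ has order $\log K$. For every admissible algorithm, the lower bound already holds at the reference instance.*

Göbel et al. (2024) meet a similar logarithm when converting a rapidly mixing chain into a perfect sampler. They use computable transition probabilities, and observe that the logarithm is needed for rejection sampling from the chain's output. Theorem 6 allows couplings, weights and arbitrary adaptive strategies.

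### 2.4 Why a meeting is not a regeneration

Every chain in these classes satisfies a Doeblin condition. If its regenerations could be observed, exact draws would have bounded expected cost. The lower bounds rest on a coupling whose meetings never certify that the initial state has been forgotten.

Imagine that each state carries a hidden bit, initially equal to one with a small probability $\lambda$. A one survives a step with probability $\lambda$, and a zero stays zero. The chains meet on the toss of an independent coin, and the meeting point can carry a one only if both parents do. Whatever pattern of meetings an algorithm observes, every state it holds then has a positive chance of carrying a one. The stationary mean of the bit is zero, so nonnegative weights cannot remove the bias.

That example is inadmissible, because states carrying a one are transient. We replace the bit by a complex variable on a circle that has exactly the same polynomial moments (Lemma A.1). Its stationary mean is zero through cancellation, and the resulting chain is reversible with a nearly constant density.

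### 2.5 Arbitrary estimators of a scalar variance

When no bound on the meeting time is known, as in Theorem 23 of DJLV, the restriction to quadratic estimators can be removed. The proof adapts the rare-event argument of Jacob and Thiery (2015).

**Proposition 7.** *Let $\mathbb X=[0,1)$, $h(x)=x-1/2$, and let $\pi_0$ be uniform. No black-box algorithm is nonnegative and unbiased for $v(P,h)$ on all reversible instances that satisfy Assumption 1 for every $\kappa$ and $\mathrm d\pi_0/\mathrm d\pi\le1+\delta$.*

## 3 An unbiased estimator that is a square

We return to a general state space, and suppose that exact draws from $\pi$ are available. If $X'$ and $X''$ are independent successors of a stationary state, then (1.1) gives $v(P,h)=\frac12\mathbb E[\{g(X')-g(X'')\}^2]$. Replacing $g$ by an unbiased estimator adds its noise to this expectation. The noise depends on the coupling, and subtracting an estimate of it loses positivity. We arrange instead that the coupling affects signal and noise by opposite amounts.

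### 3.1 Branching coupled chains

Set $k_0=1$ and $k_t=3\cdot6^{\lfloor\log_2t\rfloor}$ for $t\ge1$. Each $k_t$ divides the next, and summing over dyadic blocks gives
$$\sum_{t\ge1}\frac1{k_t}=\frac12,\qquad\sum_{t\ge1}\frac{2t}{k_t}\le4,\qquad k_t\le3t^3\quad(t\ge1).\tag{3.1}$$

**Definition 8.** Start from the single pair $(x,y)$. At step $t$, each of the $k_{t-1}$ current pairs produces $k_t/k_{t-1}$ children by independent draws from $\bar P$. With $(X_t^i,Y_t^i)_{i\le k_t}$ the pairs of generation $t$, define
$$\hat G_y(x)=\sum_{t\ge0}\frac1{k_t}\sum_{i=1}^{k_t}\{h(X_t^i)-h(Y_t^i)\}.$$

Pairs that have met contribute zero, so their descendants are not simulated. Branching is a standard variance reduction device; Giles and Haji-Ali (2024), for example, apply it to coupled paths. Here the exact value $1/2$ in (3.1) is what matters.

### 3.2 The estimator

> **Algorithm 1.** Single-square estimator.
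>
> 1. Draw independently $X_0,Y_0,Z\sim\pi$ and an integer $T\ge1$ with $\mathbb P(T=t)=2/k_t$.
> 2. Run $\bar P$ for $T-1$ steps from $(X_0,Y_0)$.
> 3. Draw $(X',Y')$ and $(X'',Y'')$ independently from $\bar P(X_{T-1},Y_{T-1};\cdot)$.
> 4. Using four conditionally independent branching runs, compute
> $$B=\hat G_Z(X')+\hat G_Z(Y')-\hat G_Z(X'')-\hat G_Z(Y'').$$
> 5. Return $B^2/8$, or $BB^{\mathsf T}/8$ if $h$ is vector-valued.

**Theorem 9.** *Under Assumption 1 with $\kappa\ge4$, let $h\in L^m(\pi)$ with $m>2\kappa/(\kappa-2)$. Then Algorithm 1 has finite expected cost and its output has expectation $v(P,h)$. The output has a finite $p$th moment for every $p\ge1$ such that $1/p>2/m+2/\kappa$.*

Theorem 23 of DJLV has the same condition on $p$, and for $p=2$ that condition forces $\kappa>4$. Hence Algorithm 1 has finite variance and finite expected cost whenever that theorem gives UPAVE a finite variance. The algorithm needs no knowledge of $\kappa$ or of the law of $\tau$.

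For independent sampling with immediate meeting, the output reduces to $\{h(X')-h(X'')\}^2/2$. On $\mathcal C_K$ its inefficiency is bounded in $K$ (Appendix A.5). The logarithm in Theorem 6 can thus be attributed entirely to the lack of exact draws.

### 3.3 The coupling is needed

**Proposition 10.** *Let $\mathbb X=\mathbb R\times[0,1)$ and let $h$ be the first coordinate. Consider the chains for which $h$ has all moments under $\pi$ and some coupling has $\tau\le2$ from every pair of states. No almost surely terminating algorithm that only draws from $\pi$ and from $P(x,\cdot)$, at states $x$ of its choice, is nonnegative and unbiased for $v(P,h)$ on this class.*

Theorem 9 applies to all of these chains once the coupling is made available.

## 4 Discussion

The negative values of UPAVE cannot be removed by a better integrable quadratic formula with the same inputs. On the classes studied here they can be made rare at a logarithmic price, and that price is optimal.

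The lower bounds concern the access in Definition 2. They do not exclude methods that use transition densities, observed regenerations, or simultaneous couplings of all states as in Propp and Wilson (1996). Where such a method yields exact draws, Theorem 9 turns them into a positive semidefinite unbiased estimator.

Two questions are left open. First, our results do not cover a non-quadratic estimator tailored to one scalar function when a bound on the meeting time is known. Second, the schedule $(k_t)$ was chosen for simplicity. Algorithm 1 can be expensive when meeting times are long, and we do not claim that it is more efficient than UPAVE.

## Appendix A Theoretical results

In Appendices A.3–A.5, the constants $c$, $C$ and those implicit in $O(\cdot)$ depend only on $\theta$ and $\delta$.

### A.1 Proof of Theorem 9

Since $B$ is linear in $h$, the vector case follows from the scalar case by polarization. Write $v=v(P,h)$. By (1.2), $g\in L^2(\pi)$. For coupled chains started from $\pi\otimes\pi$, define
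$$D_t^X=g(X_t)-Pg(X_{t-1}),\qquad D_t^Y=g(Y_t)-Pg(Y_{t-1}),\qquad c_t=\mathbb E[D_t^XD_t^Y].$$
Both increments are centred given $(X_{t-1},Y_{t-1})$. Each chain is stationary, so both have second moment $v$. Therefore
$$\mathbb E[(D_t^X\pm D_t^Y)^2]=2v\pm2c_t.\tag{A.1}$$
Set $\bar c=\sum_{t\ge1}2c_t/k_t$.

*Cost.* A branching run started from $\pi\otimes\pi$ makes on average $k_t\,\mathbb P_{\pi\otimes\pi}(\tau\ge t)$ calls at step $t$. By (3.1), its expected total cost is at most $3\mathbb E_{\pi\otimes\pi}[\tau^4]$, so it terminates almost surely. In Algorithm 1, each of $X',Y',X'',Y''$ has law $\pi$ and is independent of $Z$. All four runs therefore start from $\pi\otimes\pi$. Also $\mathbb E[T]\le4$.

*Noise.* In such a run, let $\mathcal F_t$ be generated by generations $0,\dots,t$, including pairs that have met. Put
$$\Gamma_t=\frac1{k_t}\sum_i\{g(X_t^i)-g(Y_t^i)\},\qquad\Delta_t=\Gamma_t-\mathbb E[\Gamma_t\mid\mathcal F_{t-1}].$$
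By the Poisson equation, the $t$th term in Definition 8 equals
$$\Gamma_t-\mathbb E[\Gamma_{t+1}\mid\mathcal F_t]=\Gamma_t-\Gamma_{t+1}+\Delta_{t+1}.$$
Since $\Gamma_t=0$ eventually,
$$\hat G_{Y_0}(X_0)=g(X_0)-g(Y_0)+\sum_{t\ge1}\Delta_t.$$
Given $\mathcal F_{t-1}$, the variable $\Delta_t$ is an average of $k_t$ independent centred terms. Unconditionally, each term has the law of $D_t^X-D_t^Y$. Hence $\mathbb E[\Delta_t^2]=(2v-2c_t)/k_t$. The martingale sum converges in $L^2$, is centred given $\mathcal F_0$, and has second moment
$$\sum_{t\ge1}\frac{2v-2c_t}{k_t}=v-\bar c.$$

*Signal.* The terms $g(Z)$ cancel in $B$, leaving
$$B=\{g(X')+g(Y')-g(X'')-g(Y'')\}+e_1+e_2-e_3-e_4.$$
The errors $e_i$ are independent and centred given steps 1–3, and $\mathbb E[e_i^2]=v-\bar c$. Given $T=t$, the expression in braces is a difference of two conditionally independent, conditionally centred copies of $D_t^X+D_t^Y$. By (A.1), its second moment is $4v+4c_t$. Averaging over $T$ gives
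$$\mathbb E[B^2]=(4v+4\bar c)+4(v-\bar c)=8v.$$

*Moments.* Choose a line of descent by selecting a child uniformly at each generation. This line is a $\bar P$-chain, and $\hat G$ is the conditional expectation of its $G$ given the tree. Jensen's inequality gives
$$\mathbb E[|\hat G|^q]\le\mathbb E[|G|^q],\qquad q\ge1.\tag{A.2}$$
Apply (1.2) with $q=2p$, followed by Minkowski's inequality. ∎

### A.2 A circle that imitates a bit

Let $\mathrm du$ be the uniform probability measure on the complex unit circle. For $|u|=1$ and complex $b$ with $|b|\le1/2$, define
$$\xi(u)=\frac{3u}{2-u}=3\sum_{j\ge1}2^{-j}u^j,\qquad \ell_b(u)=1+\frac23\operatorname{Re}\{b\,\overline{\xi(u)}\}.$$
On the circle $|\xi-1|=2$, so $|\xi|\le3$ and $\operatorname{Re}\xi\ge-1$. Thus $\ell_b$ is a probability density with $|\ell_b-1|\le2|b|$, and it is affine in $b$.

Suppose $F$ is holomorphic near the closed unit disc. Comparing Fourier coefficients gives $\int F\,\mathrm du=F(0)$ and $\int F\bar\xi\,\mathrm du=3\{F(1/2)-F(0)\}$, which is the classical reproducing property of the Szegő kernel. Since $\xi(0)=0$ and $\xi(1/2)=1$,
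$$\int\xi(u)^j\,\ell_b(u)\,\mathrm du=b\qquad\text{for every }j\ge1.\tag{A.3}$$
For $b\in[0,1/2]$, these are the moments of a Bernoulli$(b)$ variable.

**Lemma A.1.** *For $i=1,\dots,r$, let $b_i$ be a polynomial in $i-1$ complex variables such that*

- *$|b_i|\le1/2$ when all arguments have modulus at most $3$;*
- *$b_i$ is real and nonnegative on $\{0,1\}^{i-1}$;*
- *$b_i(1,\dots,1)=\lambda>0$.*

*Draw $u_1,\dots,u_r$ successively, with $u_i$ having conditional density $\ell_{b_i(\xi(u_1),\dots,\xi(u_{i-1}))}$. Then each $\mathbb E[\xi(u_i)]$ is real and at least $\lambda^r$.*

*Proof.* Define bits successively by $\mathbb P(\chi_i=1\mid\chi_1,\dots,\chi_{i-1})=b_i(\chi_1,\dots,\chi_{i-1})$. We claim that for every polynomial $F$,
$$\mathbb E[F(\xi(u_1),\dots,\xi(u_r))]=\mathbb E[F(\chi_1,\dots,\chi_r)].$$
On the right, integrating out the last variable replaces $F$ by $(1-b_r)F(\cdot,0)+b_rF(\cdot,1)$. By (A.3), the same happens on the left. The result is a polynomial in $r-1$ variables, so the claim follows by induction. Hence $\mathbb E[\xi(u_i)]=\mathbb P(\chi_i=1)\ge\mathbb P(\chi_1=\dots=\chi_r=1)=\lambda^r$. ∎

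### A.3 The main inequality

We give the algorithm slightly more information. A *marked instance* is an instance in $\mathcal C_K$ together with an implementation of the following form. A call at $x\ne y$ tosses a coin with heads probability $\theta$ and reveals the result. On heads it returns one state, common to both chains. On tails it returns two states. A call at $x=y$ returns one state. The reference instance is marked as in Definition 3.

The *transcript* consists of the algorithm's internal randomness and all answers it receives. A returned state is a *repeat* if it has already appeared as an input or a returned state, including earlier within the same call. Let $\mathcal B$ be the event that $N>K^{1/6}$ or that a repeat occurs. Under $\mathbb P^\circ$, each of the first $K^{1/6}$ calls produces a repeat with conditional probability at most $8K^{-5/6}$. Therefore
$$\mathbb P^\circ(\mathcal B)\le\mathbb P^\circ(N>K^{1/6})+8K^{-5/6}\,\mathbb E^\circ[N\wedge K^{1/6}].\tag{A.4}$$

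**Proposition A.2.** *Let $\lambda=\delta(1-\theta)/100$, let $\varepsilon\in[0,1]$, and let $K$ be large enough in terms of $\theta$ and $\delta$. Suppose that on every marked instance an algorithm returns $w_1,\dots,w_K\ge0$ with $\sum_x|\mathbb E[w_x]-\pi(x)|\le\varepsilon$. Put $w=\sum_xw_x$. Then for every $n\ge1$,*
$$\lambda^{4n}\,\mathbb E^\circ[w;N\le n]\le2\,\mathbb E^\circ[w;\mathcal B]+5\varepsilon+CK^{-1/6}.\tag{A.5}$$

*Proof.* We compare the reference instance with a mixture of instances carrying hidden labels.

*Step 1: the labels.* Draw $u_1,\dots,u_K$ independently with density $\ell_\lambda$, and write $\mathbf E$ for expectation over these labels. Put $\xi_x=\xi(u_x)$ and
$$L_b(z)=\frac{\ell_b(u_z)}{\ell_\lambda(u_z)},\qquad\zeta(b)=\frac1K\sum_zL_b(z),\qquad Q_b(z)=\frac{L_b(z)}{K\zeta(b)}.$$
We use the parameters
$$b_x=\lambda\xi_x,\qquad b^{\rm H}_{xy}=\lambda\xi_x\xi_y,\qquad b^{\rm T}_{xy}=\frac{\lambda\xi_x(1-\theta\xi_y)}{1-\theta}.\tag{A.6}$$
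They satisfy $b_x=\theta b^{\rm H}_{xy}+(1-\theta)b^{\rm T}_{xy}$. As polynomials in $(\xi_x,\xi_y)$, they meet the conditions of Lemma A.1, with modulus at most $\delta/8$. In particular, $1/2\le L_b\le2$ for each of them.

Let $\eta=K^{-1/3}$, and let $\mathcal E$ be the event that
$$\Big|\frac1K\sum_z\frac1{\ell_\lambda(u_z)}-1\Big|\le\eta\quad\text{and}\quad\Big|\frac1K\sum_z\frac{\xi_z}{\ell_\lambda(u_z)}\Big|\le\eta.$$
The summands are bounded, with means $1$ and $0$ respectively. By Hoeffding's inequality, $\mathcal E$ fails with probability at most $C\exp(-cK^{1/3})$. On $\mathcal E$, we have $\zeta(b)=1+O(\eta)$ uniformly in $b$.

*Step 2: the instance.* For labels in $\mathcal E$, define
$$P(x,\cdot)=Q_{b_x},\qquad R_{xy}=\frac{Q_{b_x}-\theta Q_{b^{\rm H}_{xy}}}{1-\theta}.$$
The entries of $R_{xy}$ sum to one. Since $L_b$ is affine in $b$,
$$KR_{xy}(z)=L_{b^{\rm T}_{xy}}(z)\{1+O(\eta)\}>0.$$
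From $x\ne y$, return a draw from $Q_{b^{\rm H}_{xy}}$ on heads, and independent draws from $R_{xy}$ and $R_{yx}$ on tails. This couples $P(x,\cdot)$ and $P(y,\cdot)$, because $b^{\rm H}_{xy}=b^{\rm H}_{yx}$.

We have $|\ell_{b_x}-1|\le6\lambda$ and $|\ell_\lambda-1|\le2\lambda$, so $|KP(x,z)-1|\le\delta$ for large $K$. Moreover, $\ell_{b_x}(u_z)=1+\frac23\lambda\operatorname{Re}(\xi_x\bar\xi_z)$ is symmetric in $x$ and $z$. Thus $P$ is reversible with
$$\pi(x)\propto\frac{\zeta(b_x)}{\ell_\lambda(u_x)},\qquad\text{so that}\qquad\pi(x)=\frac{1+O(\eta)}{K\ell_\lambda(u_x)}.$$
This is a marked instance, and we denote its expectations by $\mathbb E^u$.

Let $f_x=1+\operatorname{Re}\xi_x\in[0,4]$. On $\mathcal E$ we have $\pi(f)=1+O(\eta)$, and the hypothesis gives
$$\mathbb E^u\Big[\sum_xw_xf_x\Big]\le1+4\varepsilon+C\eta.\tag{A.7}$$

*Step 3: every state is biased in the same direction.* Fix a complete transcript outside $\mathcal B$. For each returned state $z$, let $b(z)$ be the parameter in (A.6) determined by the inputs and the coin of its call. Put
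$$\Lambda=\prod_{z\text{ returned}}L_{b(z)}(z).$$
The coins have the same law in both instances, and at most $2K^{1/6}$ states are returned. On $\mathcal E$, the likelihood ratio of this transcript with respect to the reference instance is therefore at least
$$(1-C\eta)^{2K^{1/6}}\Lambda\ge(1-CK^{-1/6})\Lambda.\tag{A.8}$$

Order the at most $4N$ states of the transcript by first appearance, and multiply the law of the labels by $\Lambda$. Because there are no repeats, the result is a probability law with the following description.

- A state that first appears as an input has conditional label density $\ell_\lambda$.
- A returned state $z$ has conditional label density $\ell_{b(z)}$, and $b(z)$ involves only earlier labels.
- States outside the transcript have independent labels with density $\ell_\lambda$.

Apply Lemma A.1 to the states in the transcript, and (A.3) to the others. For every $x$,
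$$\mathbf E[\Lambda f_x]\ge1+\lambda^{4n}\mathbf 1\{N\le n\}.$$
Since $\Lambda f_x\le4\cdot4^{K^{1/6}}$, restricting this expectation to $\mathcal E$ lowers it by at most $1/K$ for large $K$.

*Step 4: conclusion.* In (A.7), discard the transcripts in $\mathcal B$. This is allowed because $w_xf_x\ge0$. Integrate over labels in $\mathcal E$, and apply (A.8), Tonelli's theorem and Step 3. As $\mathbb E^\circ[w]\le2$, we obtain
$$\mathbb E^\circ[w;\mathcal B^c]+\lambda^{4n}\,\mathbb E^\circ[w;\mathcal B^c,N\le n]\le1+4\varepsilon+CK^{-1/6}.$$
The first term is at least $1-\varepsilon-\mathbb E^\circ[w;\mathcal B]$. The second is at least $\lambda^{4n}\mathbb E^\circ[w;N\le n]-\mathbb E^\circ[w;\mathcal B]$. This proves (A.5). ∎

### A.4 Proofs of the lower bounds

The diagonal of $V$ is close to $\pi$. Indeed,
$$V_{xx}=\pi(x)\Big\{1-\pi(x)+2\sum_{t\ge1}\big(P^t(x,x)-\pi(x)\big)\Big\}.$$
On $\mathcal C_K$, the total variation distance between $P^{t-1}(x,\cdot)$ and $\pi$ is at most $(1-\theta)^{t-1}$, and $P(\cdot,x)$ takes values in $[0,2/K]$. Hence $|P^t(x,x)-\pi(x)|\le2(1-\theta)^{t-1}/K$, and
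$$\sum_x|V_{xx}-\pi(x)|\le\frac6{\theta K}.\tag{A.9}$$

*Proof of the lower bound in Theorem 6.* Take $w_x=(\hat V_+)_{xx}$, so that $w\le\|\hat V\|_*$. By (A.9), Proposition A.2 applies with $\varepsilon+6/(\theta K)$ in place of $\varepsilon$. For large $M$ we have $\mathbb E^\circ[w]\ge3/4$, and (A.5) with $n=1$ shows that $\mathbb E^\circ[N]>0$.

Put $J=\mathbb E^\circ[N]\,\mathbb E^\circ[w^2]$. We may assume that $J\le\log M$. Let $n=\lfloor16J\rfloor+1$. The Cauchy–Schwarz and Markov inequalities, together with (A.4), give
$$\mathbb E^\circ[w;N>n]\le\sqrt{J/n}\le\tfrac14,\qquad\mathbb E^\circ[w;\mathcal B]\le3\sqrt J\,K^{-1/12}.$$
Then (A.5) yields $\lambda^{4n}/2\le CM^{-1/13}$. Thus $n\ge c\log M$, and the same bound holds for $J$ with a smaller $c$ once $M$ is large. ∎

*Proof of Theorem 5.* Divide $[0,1)$ into equal intervals $A_1,\dots,A_K$, called cells. Lift a marked instance to $[0,1)$ as follows. A single chain moves its cell according to $P$, and then chooses a uniform point in the new cell. Two distinct points are coupled by these rules.

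- If they lie in different cells, call the marked coupling. Use one common uniform point on heads, and independent uniform points on tails.
- If they lie in the same cell, toss a $\theta$-coin. Make one common move on heads, and two independent moves on tails.

The lift belongs to $\mathcal C_\infty$, and each of its calls needs at most two calls to the marked instance. The cell $A_x$ has stationary mass $\pi(x)$, and its indicator has asymptotic variance $V_{xx}$. For every $K$, the reference instance lifts to the reference instance of $\mathcal C_\infty$.

Suppose that part 1 fails, and put $w_x=\hat v(\mathbf 1_{A_x})\ge0$. Then $w\le S:=\sum|q_{ij}|$. By (A.9), Proposition A.2 applies with $\varepsilon=6/(\theta K)$.

Let $N$ be the cost of the algorithm on $[0,1)$. Under $\mathbb P^\circ$, the law of $(N,S)$ does not depend on $K$. By (A.4), $\mathbb P^\circ(\mathcal B)\to0$ as $K\to\infty$. Since $S$ is integrable, $\mathbb E^\circ[w;\mathcal B]\to0$. Applying (A.5) with $2n$ shows that $\mathbb E^\circ[w;N\le n]\to0$ for each fixed $n$. Consequently
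$$1=\lim_{K\to\infty}\mathbb E^\circ[w]\le\mathbb E^\circ[S;N>n].$$
The right side tends to zero as $n\to\infty$, a contradiction.

For part 2, use the same argument with $w_x=\hat\pi(A_x)$ and $S=\hat\pi([0,1))$, which has mean one. ∎

### A.5 Proof of the upper bound in Theorem 6

We use Theorem 1 of Huber (2016): if $a>1$ and $ap\le1-s$ for a known $s>0$, then an $ap$-coin can be simulated from at most $9.5a/s$ tosses of a $p$-coin on average. As in Göbel et al. (2024), an expensive correction will be made only with small probability.

*Reduction to sampling.* On $\mathcal C_K$, we have $|G_y(x)|\le\sqrt2\,\tau$, and $\tau$ is dominated by a geometric variable from every starting pair. By (A.2) and the cost calculation in Appendix A.1, the expected cost of Algorithm 1 and $\mathbb E[|B|^4]$ are at most $C$ for any values of $X_0,Y_0,Z$.

Suppose that we can draw a state $Z$ with a weight $W\in[-3,3]$ such that $\mathbb E[W\delta_Z]=\pi$. Feed three independent copies to Algorithm 1 and return $\hat V=W_1W_2W_3BB^{\mathsf T}/8$. Conditioning on the three copies and using Theorem 9 gives
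$$\mathbb E[\hat V]=V,\qquad\mathbb E[\|\hat V\|_*^2]\le C,\qquad\mathbb E[\operatorname{tr}\hat V_-]\le C\,\mathbb P(W<0).\tag{A.10}$$

*A decomposition of $\pi$.* Fix $t\ge1$, and put $\nu=\pi_0P^t$, $\gamma=1-\theta/2$ and $\rho=\gamma^t/(1-\gamma)$. For coupled chains started from $\pi_0P\otimes\pi_0$, the telescoping sum of Glynn and Rhee reads
$$\pi=\nu+\rho\mu_+-\rho\mu_-,\qquad\rho\mu_+=\sum_{j\ge t}\mathbb P(X_j\in\cdot,\ \tau>j),$$
where $\mu_-$ is defined in the same way with $Y_j$.

Let $p(x,y)\le1-\theta\le\gamma^2$ be the probability of not meeting in one step. From $x\ne y$, toss a $p(x,y)/\gamma$-coin using Huber's theorem. On tails, kill the pair. On heads, call $\bar P(x,y;\cdot)$ until the two outputs differ. This takes $O(1)$ calls on average, and simulates $\bar P/\gamma$ restricted to unequal pairs.

Start this killed chain from $\pi_0P\otimes\pi_0$, killing it at once if the two states agree. Run it for $j\ge t$ steps, with $j$ chosen with probability $(1-\gamma)\gamma^{j-t}$. On survival, its coordinates have sub-probability laws $\mu_+$ and $\mu_-$. Both can therefore be sampled, with possible failure, at expected cost $O(t)$.

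*The bound $C\log(1/\varepsilon)$.* Suppose $\rho\le1$. Choose among $\nu,\mu_+,\mu_-$ with probabilities proportional to $1,\rho,\rho$. Give the draw weight $1+2\rho$, with a minus sign for $\mu_-$ and weight zero on failure. Then $\mathbb E[W\delta_Z]=\pi$ and $\mathbb P(W<0)\le\rho$. By (A.10), it suffices to take $t=O(\log(1/\varepsilon))$.

*The bound $C\log K$.* Let $s=(1-\delta)/(2K)$, so that $\nu(z)\ge2s$ for every $z$. Choose $t=O(\log K)$ such that $\rho/s\le K^{-2}$.

We first simulate an $s/\nu(z)$-coin, following Lee et al. (2014). The number $q=(1-\nu(z))/(1-s)$ is at most $1-s$. By Huber's theorem, a $q$-coin costs $O(K)$ draws from $\nu$ on average. Now repeat the following round. With probability $s$, stop with heads. Otherwise toss the $q$-coin, and stop with tails if it shows tails. The probability of heads is $s/\{1-(1-s)q\}=s/\nu(z)$. The expected number of rounds is $1/\nu(z)$, so the expected cost is $O(K^2t)$.

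Next draw $z\sim\nu$, and reject it with probability
$$\frac\rho s\cdot\mu_-(z)\cdot\frac s{\nu(z)}.$$
To do so, toss three independent coins in this order and stop at the first tail. The middle coin tests whether a draw from $\mu_-$ equals $z$. The expected cost is $O(t)$, and the retained state has sub-probability law $\nu-\rho\mu_-$.

Finally, run this procedure with probability $1/2$, draw from $\mu_+$ with probability $\rho/2$, and otherwise fail. The output has sub-probability law $\pi/2$. Repeating until success gives an exact draw from $\pi$ at expected cost $O(\log K)$. With $W=1$, the estimator in (A.10) is positive semidefinite. ∎

### A.6 Proofs of Propositions 7 and 10

*Proof of Proposition 7.* For $a\in[0,1)$, let $A_a=\{x:0<|x-1/2|<a/2\}$ and $r=a/(a+\delta)$. From $x\notin A_a$, move to a uniform point of $[0,1)$. From $x\in A_a$, do so with probability $r$, and otherwise move to a uniform point of $A_a$. Couple two chains by common random numbers. The meeting time has geometric tails for $a>0$, and is at most one for $a=0$.

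For $a>0$, the chain is reversible with respect to $\pi=\{\pi_0+\delta\,\mathrm{Uniform}(A_a)\}/(1+\delta)$. By symmetry $Ph=0$, so
$$v(P,h)=\pi(h^2)=\frac{1+\delta a^2}{12(1+\delta)}.$$
For $a=0$, the asymptotic variance is $1/12$.

Runs under the instances $a$ and $0$ can be made to agree until an input falls in $A_a$. These sets decrease to the empty set as $a\downarrow0$, and a run has finitely many inputs. For a nonnegative unbiased output $\hat v$, monotone convergence gives
$$\frac1{12(1+\delta)}=\lim_{a\downarrow0}\mathbb E^a[\hat v]\ge\lim_{a\downarrow0}\mathbb E^0[\hat v;\text{ no input lies in }A_a]=\frac1{12},$$
a contradiction. ∎

*Proof of Proposition 10.* Write states as $(s,y)$. Let $\sigma$ be a real function on $[0,1)$ that is constant on each of $K$ equal cells. Consider the chain that draws $y'$ uniformly and sets $s'=\sigma(y')-\sigma(y)$. Its stationary law is that of $(\sigma(y)-\sigma(y^-),y)$, where $y$ and $y^-$ are independent and uniform. Common draws of $y'$ make two chains meet within two steps.

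The sums of $h$ telescope, so $v(P,h)=0$. For a nonnegative unbiased algorithm, the set of complete transcripts with positive output is therefore null. It remains null if every stationary draw is conditioned on $y^-$ lying in the first cell, since this is an absolutely continuous change for transcripts of each finite length. It also remains null after averaging over independent standard Normal values of $\sigma$ on the cells.

In this averaged experiment, each returned $y$ is uniform and independent of the past. Call its cell *new* if it is not the first cell and contains no earlier input or output. If the cell is new, then $\sigma(y)$ is standard Normal and independent of the past and of the other values of $\sigma$. The returned $s$ then has a strictly positive conditional density on $\mathbb R$.

Now consider independent sampling from $\mathrm{Normal}(0,1)\otimes\mathrm{Uniform}[0,1)$, which belongs to the class. Restricted to transcripts in which every returned cell is new, its transcript law is absolutely continuous with respect to that of the averaged experiment. The output therefore vanishes almost surely on these transcripts. Their probability tends to one as $K\to\infty$, because the algorithm terminates almost surely. Hence the output is zero almost surely, although $v(P,h)=1$ for this chain. ∎
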